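# Coefficient-based regression with vanishing regularization: a sharp smoothness threshold for non-symmetric convolution kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known learning rates for $\ell^2$ coefficient-based regression with indefinite kernels require that the regularization parameter not decay too fast. We study when this restriction can be removed for a fixed translation-invariant $C^s$ kernel on the $n$-dimensional torus, with uniform inputs and bounded noisy outputs. For every $s\le n/2$ we construct a non-symmetric kernel that is consistent in probability, under a source condition of any positive order, even when the parameter is zero and the data are interpolated. The best rate attainable by interpolation is $(\log m)^{-1}$ for $s<n/2$ and $(\log m)^{-1/2}$ for $s=n/2$, up to an arbitrarily small loss in the exponent. In the same setting, consistent interpolation is impossible when $s>n/2$. For positive semi-definite kernels it is impossible for every $s>0$.

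## 1. Introduction

This paper studies how small the regularization parameter of a coefficient-based regression scheme may be.

Let $X=\mathbb R^n/\mathbb Z^n$, or equivalently the cube $[0,1]^n$ with periodic functions. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a probability measure $\rho$ on $X\times\mathbb R$. We always assume that the marginal $\rho_X$ is uniform and that $|y|\le M$. The regression function is $f_\rho(x)=\mathbb E(y|x)$. The excess generalization error of a function $f$ is $\|f-f_\rho\|^2$, where $\|\cdot\|$ is the norm of $L^2_{\rho_X}$.

Let $K(x,t)=k(x-t)$ with $k$ real and continuous. Neither symmetry nor positivity is assumed. Writing $\mathbf K=(K(x_i,x_j))_{i,j}$, the algorithm is
$$
f_{\mathbf z,\lambda}=\sum_{i=1}^m\alpha_iK(\cdot,x_i),\qquad 
\alpha=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m|\mathbf K\alpha-\mathbf y|^2+\lambda m|\alpha|^2\Big\}. \tag{1.1}
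$$
We allow $\lambda=0$. If $\mathbf K$ is invertible, $f_{\mathbf z,0}$ interpolates the data and is the limit of $f_{\mathbf z,\lambda}$ as $\lambda\downarrow0$. If $\mathbf K$ is singular, we regard interpolation as having failed and set $\|f_{\mathbf z,0}-f_\rho\|=\infty$.

Let $L_K$ be the integral operator of $K$ and put $L_{\tilde K}=L_KL_K^*$. Sun and Wu [17] analyzed (1.1) when $f_\rho$ belongs to the range of $L_{\tilde K}^r$. For $C^s$ kernels and $\lambda=m^{-\gamma}$, Shi [16] obtained the rate $m^{-\gamma\min\{2r,1\}}$ provided that $\gamma<2/(2+p)$, where $p\in(0,2)$ depends on $s$ and $n$. Both the admissible range of $\gamma$ and the rate improve with the smoothness. Later work gives optimal rates under conditions on the singular value expansion of $L_K$ [7,12]. The bound for indefinite kernels in [12] still needs $\lambda\gtrsim m^{-2}\log^2m$.

The endpoint $\lambda=0$ has mostly been studied for Mercer kernels. In fixed dimension, interpolation is inconsistent for Laplace and Sobolev kernels [15,4,8], and for periodic kernels on grids under spectral conditions [3]. Its error is at least of order $m^{-\epsilon}$ for every $\epsilon>0$ under eigenvalue and embedding conditions [11]. Consistent interpolation, called benign overfitting, can be obtained by changing the kernel with $m$ [8]. In Gaussian feature models it also occurs for eigenvalues as heavy-tailed as $j^{-1}\log^{-a}j$ with $a>1$ [2,13], but a Hölder continuous Mercer kernel on $X$ cannot have such eigenvalues. Non-symmetric kernels with trained bandwidths are considered in [9].

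We show that a single non-symmetric $C^s$ kernel can dispense with any lower bound on $\lambda$, and we identify the smoothness at which this stops. Put
$$
\theta(s)=\begin{cases}1,&0<s<n/2,\\ 1/2,&s=n/2,\\ 0,&s>n/2.\end{cases}
$$
The following two results are consequences of the general analysis in Section 2.

**Theorem 1.** *Let $0<s\le n/2$ and $0<\epsilon<1$. There is a real, non-even $k\in C^s(X)$ with the following property. Suppose that $f_\rho$ is in the range of $L_{\tilde K}^r$ for some $r>0$, and that $0\le\lambda_m\le m^{-\gamma}$ for some $\gamma>0$. Then, with probability tending to one, $\mathbf K$ is invertible and*
$$
\|f_{\mathbf z,\lambda_m}-f_\rho\|^2\le(\log m)^{\epsilon-\theta(s)}. \tag{1.2}
$$
*The condition on $f_\rho$ holds whenever $f_\rho$ belongs to a Sobolev space $H^t(X)$ with $t>0$.*

**Theorem 2.** *Let $s>0$, let $k\in C^s(X)$ be any real function, and assume $\operatorname{Var}(y|x)\ge\sigma^2>0$ almost everywhere. There is $c>0$, depending only on $n$ and $s$, such that*
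$$
\limsup_{m\to\infty}\ \mathbb P\big\{\|f_{\mathbf z,0}-f_\rho\|^2>c\sigma^2(\log m)^{-\theta(s)}\big\}>0. \tag{1.3}
$$
*If $K$ is symmetric and positive semi-definite, then (1.3) holds with $\theta(s)$ replaced by $0$.*

Thus a translation-invariant $C^s$ kernel can interpolate consistently if and only if $s\le n/2$, and it must use the freedom from positive semi-definiteness that (1.1) offers. The exponent in (1.2) is sharp up to $\epsilon$. The last assertion of Theorem 2 is in the spirit of [3,4,8] and is included for contrast.

If $\mathbf K$ is invertible with probability tending to one, continuity at $\lambda=0$ extends (1.3), with a smaller $c$, to positive sequences $\lambda_m$ that decay fast enough. We do not decide whether a symmetric indefinite kernel can have the property in Theorem 1.

## 2. Key analysis

Fourier coefficients are denoted by $\hat g(\xi)$, $\xi\in\mathbb Z^n$. For $\alpha\in\mathbb R^m$ we write
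$$
g*\alpha=\sum_i\alpha_ig(\cdot-x_i),\qquad \hat\alpha(\xi)=\sum_i\alpha_ie^{-2\pi\mathrm i\xi\cdot x_i},\qquad \|\alpha\|_m^2=\frac1m|\alpha|^2 .
$$
For a function $f$, let $f|_{\mathbf x}=(f(x_i))_i$ and $\|f\|_m=\|f|_{\mathbf x}\|_m$. The matrix $(g(x_i-x_j))_{i,j}$ is denoted by the corresponding bold capital, and $\|\cdot\|$ applied to a matrix is the operator norm. Constants in $\lesssim$ and $\asymp$ do not depend on $m$, $\lambda$, or running indices. Throughout, $m$ is sufficiently large.

We use two standard inequalities.

**Lemma 1** (Salem–Zygmund; see [10, Chapter 6]). *If $\varphi_a$ are finitely many real trigonometric polynomials of degree at most $N$ and $\varepsilon_a$ are independent uniform signs, then*
$$
\mathbb E\Big\|\sum\varepsilon_a\varphi_a\Big\|_\infty\le C_n\Big(\log(2+N)\sum\|\varphi_a\|_\infty^2\Big)^{1/2}.
$$

**Lemma 2** (matrix Bernstein inequality [18]). *Let $Z_a$ be finitely many independent centered square random matrices of size at most $m^{C}$. Suppose that $\|Z_a\|\le R$ and that $\|\sum\mathbb EZ_aZ_a^*\|$ and $\|\sum\mathbb EZ_a^*Z_a\|$ are at most $v$. Then, with probability at least $1-m^{-10}$,*
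$$
\Big\|\sum Z_a\Big\|\lesssim\sqrt{v\log m}+R\log m .
$$
*Consequently, independent matrices with $0\preceq Z_a\preceq RI$ satisfy $\|\sum Z_a\|\lesssim\|\sum\mathbb EZ_a\|+R\log m$ with the same probability.*

### 2.1. Error decomposition

Let $T_\lambda:\mathbb R^m\to L^2_{\rho_X}$ be the linear map $\mathbf y\mapsto f_{\mathbf z,\lambda}$. If $\mathbf K$ is invertible, the images of the coordinate vectors under $T_0$ are the Lagrange functions $\ell_i$. Define the approximation error and the normalized sample error by
$$
\mathcal A(\mathbf x,\lambda)=\|T_\lambda(f_\rho|_{\mathbf x})-f_\rho\|^2,\qquad 
V(\mathbf x)=\|T_0\|_{\rm HS}^2=\sum_i\|\ell_i\|^2 .
$$
Set $V(\mathbf x)=\infty$ if $\mathbf K$ is singular.

**Proposition 1.** *If $\mathbf K$ is invertible, then for every $\lambda\ge0$,*
$$
\mathbb E\big(\|f_{\mathbf z,\lambda}-f_\rho\|^2\,\big|\,\mathbf x\big)\le\mathcal A(\mathbf x,\lambda)+M^2V(\mathbf x). \tag{2.1}
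$$
*If also $\operatorname{Var}(y|x)\ge\sigma^2$, then*
$$
\mathbb P\big\{\|f_{\mathbf z,0}-f_\rho\|^2\ge\tfrac12\sigma^2V(\mathbf x)\,\big|\,\mathbf x\big\}\ge c_{\sigma,M}>0. \tag{2.2}
$$

**Proof.** We have $T_\lambda=T_0\,\mathbf K(\mathbf K^T\mathbf K+\lambda m^2I)^{-1}\mathbf K^T$, and the matrix following $T_0$ is a contraction. Hence $\|T_\lambda\|_{\rm HS}\le\|T_0\|_{\rm HS}$, which gives (2.1).

Let $Z=\|f_{\mathbf z,0}-f_\rho\|^2$. Its conditional mean is at least $\mathcal A(\mathbf x,0)+\sigma^2V$. The noise variables are conditionally independent, centered, and bounded by $2M$. Expanding the fourth moment therefore gives $\mathbb E(Z^2|\mathbf x)\le8\mathcal A(\mathbf x,0)^2+24(2M)^4V^2$. The Paley–Zygmund inequality yields (2.2). $\square$

### 2.2. Constructing the kernel from random frequencies

We start from a sum of narrow positive definite bumps with slowly decaying heights. As in [2,8], its fine scales act as a regularizer, but the sum is not Hölder continuous. We restore smoothness by subtracting random Fourier approximations [14] of the bumps. This creates negative Fourier coefficients, which we move away from the real axis by adding an odd part. The use of random cancellation to hide a large diagonal term was suggested by Davie's construction for the approximation problem [5].

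Fix $\mu=s/n\in(0,1/2]$ and $0<\beta<1$, with $\beta>1/2$ if $\mu=1/2$. Let $Q$ be a smooth even function supported in $(-1/2,1/2)^n$, with $0\le Q\le Q(0)=1$ and nonnegative Fourier transform $\hat Q$. A normalized self-convolution of a nonnegative even bump has these properties.

Let $Q_l$ be the periodization of $Q(2^{l/n}\cdot)$. Its Fourier coefficients $q_l(\xi)=2^{-l}\hat Q(2^{-l/n}\xi)$ form a symmetric probability distribution, and
$$
q_l\le2^{-l},\qquad\sum_\xi q_l(\xi)^{1/2}\lesssim2^{l/2},\qquad\sum_\xi|\xi|^pq_l(\xi)\le C_p2^{pl/n}. \tag{2.3}
$$
For integers $l\ge l_0$, define
$$
A_l=2^{-l^\beta},\qquad\Gamma_l=2^{(\log_2l)^2},\qquad J_l=\lfloor2\mu l-2l^\beta+4\sqrt l\rfloor,
$$
$$
w_{l,j}=2^{-\mu l-2\sqrt l-j/2+\sqrt{J_l-j}},\qquad\nu_{l,j}=2^jw_{l,j}^2,\qquad0\le j\le J_l .
$$
Here $l_0$ is so large that $J_l\ge0$ for $l\ge l_0$ and $\sum_{l\ge l_0}2^{J_l+2-l}\le1/2$. Both $w_{l,j}$ and $\nu_{l,j}$ decrease in $j$, and $w_{l,j}\le4w_{l,j+1}$. Moreover,
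$$
2^jw_{l,j}\asymp A_l2^{-(J_l-j)/2+\sqrt{J_l-j}},\qquad 2^{-2\mu l-4\sqrt l}\le\nu_{l,j}\le2^{-2\mu l-2\sqrt l}. \tag{2.4}
$$

The *block* $(l,j)$ consists of $2^j$ *atoms* $a$ of level $l$. Each has weight $w_a=w_{l,j}$ and a frequency $\xi_a$ drawn independently from $q_l$. We write $\Gamma_a=\Gamma_l$ and $Q_a=Q_l$. Level $l$ has at most $2^l$ atoms, with total weight comparable to $A_l$.

Independently of the frequencies, choose uniform signs $\tau(\xi)=-\tau(-\xi)$, independent for different pairs $\pm\xi\ne0$, and put $\tau(0)=0$. Our kernel is given by $k=\sum_{l\ge l_0}k_l$, where
$$
k_l(x)=w_{l,0}Q_l(x)+\sum_{a\text{ of level }l}w_a\big\{Q_l(x)-\cos(2\pi\xi_a\cdot x)+\Gamma_l\tau(\xi_a)\sin(2\pi\xi_a\cdot x)\big\}. \tag{2.5}
$$
For nonnegative numbers $(u_a)$, put
$$
u(\xi)=\tfrac12\sum_au_a\big(1_{\{\xi_a=\xi\}}+1_{\{\xi_a=-\xi\}}\big).
$$
Then $\sum u_a\cos(2\pi\xi_a\cdot x)$ and $\sum u_a\tau(\xi_a)\sin(2\pi\xi_a\cdot x)$ have Fourier coefficients $u(\xi)$ and $-\mathrm i\tau(\xi)u(\xi)$, respectively. In particular, repeated frequencies never cancel in the odd part.

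**Proposition 2.** *With probability at least $1/2$, no $\xi_a$ is zero, $k\in C^s(X)$, and*
$$
\|k_l\|_\infty\lesssim2^{-\mu l},\qquad|\hat k(\xi)|\gtrsim(1+|\xi|)^{-n-1}. \tag{2.6}
$$

**Proof.** Fix an integer $p\ge0$ and consider only atoms of level $l$. By (2.3), $\mathbb E\log(2+\max|\xi_a|)\lesssim l$, and
$$
\mathbb E\sum_\xi w(\xi)^2(1+|\xi|)^{2p}\lesssim2^{2pl/n}\Big\{\sum w_a^2+2^{-l}\Big(\sum w_a\Big)^2\Big\}\lesssim2^{2pl/n}\sum w_a^2 .
$$
Since $\mathbb E\cos(2\pi\xi_a\cdot x)=Q_l(x)$, we may symmetrize the even part of the sum in (2.5) and apply Lemma 1 to its derivatives. For the odd part, group the terms by $\pm\xi$ and apply Lemma 1 to the signs $\tau$. By Cauchy–Schwarz and (2.4),
$$
\mathbb E\|k_l\|_{C^p}\lesssim2^{pl/n}\,l\,\Gamma_l\,2^{-\mu l-\sqrt l}.
$$
Interpolating between $p=0$ and $p=\lceil s\rceil$, we obtain
$$
\sum_l\mathbb E\big(\|k_l\|_{C^s}+2^{\mu l}\|k_l\|_\infty\big)<\infty .
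$$
Thus $k\in C^s$ and the first bound in (2.6) hold almost surely.

The probability that some $\xi_a$ vanishes is at most $\sum_l2^{J_l+1-l}<1/2$. Suppose none does, and now include atoms of all levels. Then
$$
\hat k(\xi)=F(\xi)-w(\xi)-\mathrm i\tau(\xi)(\Gamma w)(\xi),\qquad F\asymp\sum_lA_lq_l .
$$
Hence $|\hat k|\ge\max\{|F-w|,w\}\ge F/2$. Keeping one level for which $2^{l/n}$ is comparable to a large fixed multiple of $1+|\xi|$ gives the second bound. $\square$

### 2.3. Statement of general analysis

**Theorem 3.** *Let $s$ and $\beta$ be as in Section 2.2. Some realization of (2.5) has the properties in Proposition 2 and the following two properties.*

(i) *There are events $\mathcal G_m\subset X^m$, with probability tending to one, such that*
$$
\mathbb E[V(\mathbf x)1_{\mathcal G_m}]\lesssim(\log\log m)^2(\log m)^{\beta-1}.
$$

(ii) *If $f_\rho$ is in the range of $L_{\tilde K}^r$ with $r>0$, and $0\le\lambda_m\le m^{-\gamma}$ with $0<\gamma\le1$, then with probability tending to one,*
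$$
\mathcal A(\mathbf x,\lambda_m)\lesssim(\log m)^5m^{-\gamma\min\{r,1\}/2}.
$$

**Theorem 4.** *For every $s>0$ there are $c_0,C_0>0$, depending only on $n$ and $s$, with the following property. Let $k\in C^s(X)$ be real and let $c_0\ge v_1\ge v_2\ge\dots>0$. Suppose that $\mathbb P\{V(\mathbf x)\le v_j\}\to1$ as $j\to\infty$, for samples of sizes $2^j$ and $2^j+1$. Then there is $C<\infty$ such that, for all large $j$ and all $J\ge j$,*
$$
C_0\sum_{i=j}^{J-1}v_i\le\frac18\quad\Longrightarrow\quad\frac{sJ}n-\frac j2\le2C_0\sum_{i<j}v_i+C. \tag{2.7}
$$
*If $K$ is symmetric and positive semi-definite and $s<1$, then also $sj/n\le2C_0\sum_{i<j}v_i+C$ for all large $j$.*

Both theorems are proved in Section 6.

## 3. Estimates for the kernel matrix

### 3.1. Splitting the kernel

Put
$$
L=\log_2m,\qquad G=(\log_2L)^2,\qquad\zeta=2^{-G},\qquad d=L^{1-\beta}2^{-L^\beta},\qquad\kappa=d/m .
$$
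Then $L^p\zeta\to0$ for every fixed $p$, and $\sum_{l\ge L}A_l\asymp d$. Set $l_1=\lceil L+G\rceil$ and $L^*=10L/\mu$.

We classify the blocks of level at most $L^*$, together with their atoms. A block is *heavy* if $w_{l,j}\ge\zeta\kappa$, and *light* otherwise. Let $j_l$ be the largest heavy index at level $l$, or $0$ if there is none. A light block is *remote* if
$$
\sqrt{J_l-j}\le\sqrt{J_l-j_l}-2G .
$$
All remaining blocks of level at most $L^*$, heavy or light, are called *near*. Define
$$
R_l=w_{l,0}+\sum_{j:\,(l,j)\text{ heavy}}2^jw_{l,j},\qquad P=\sum_{l\le L^*}R_lQ_l,\qquad P_+=\sum_{l_1\le l\le L^*}R_lQ_l .
$$
These quantities are deterministic, and $2^{j_l}w_{l,j_l}\le R_l\lesssim A_l$. We have $k=P+H+E$, where
$$
H(x)=-\sum_{\rm heavy}w_a\cos(2\pi\xi_a\cdot x)+\sum_{\rm near}\Gamma_aw_a\tau(\xi_a)\sin(2\pi\xi_a\cdot x),
$$
$$
E(x)=\sum_{\rm light}w_a\{Q_a(x)-\cos(2\pi\xi_a\cdot x)\}+\sum_{\rm remote}\Gamma_aw_a\tau(\xi_a)\sin(2\pi\xi_a\cdot x)+\sum_{l>L^*}k_l(x).
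$$
For a light atom, let $\omega_a=\Gamma_aw_a$ if it is remote and $\omega_a=w_a$ otherwise.

**Lemma 3.** *The following hold.*

(a) *Every light block has level greater than $l_1$, and $P_+(0)\asymp d$. Every heavy atom satisfies $\Gamma_a^2w_a\ge\kappa/\zeta$.*

(b) *There are at most $\zeta m$ near atoms.*

(c) *Every light atom satisfies $\omega_a\le4\zeta\kappa$. The light atoms of level $l$ satisfy $\sum\omega_a^2\lesssim L\zeta\kappa R_l$.*

(d) $\sum_{l_1\le l\le3L+1}2^{L-l}d/R_l\lesssim L\zeta$.

**Proof.** Let $\Delta=L^\beta$ if $\mu=1/2$, and $\Delta=L^{1-\beta/2}$ otherwise. In both cases $\Delta L^{\beta-1}$ is a positive power of $L$.

(a) The smallest weight at level $l$ is comparable to $A_l2^{-J_l}$. The binary logarithm of its ratio to $\kappa$ is
$$
L+L^\beta-l^\beta-J_l-O(\log L).
$$
For $l\le L+\Delta$, this is at least $L^\beta-O(\sqrt L)$ when $\mu=1/2$, and at least $(1-2\mu)L-o(L)$ otherwise. All these weights therefore exceed $\kappa/\zeta$, and $R_l\asymp A_l$ at these levels. Since $G\ll L^{1-\beta}\ll\Delta$, it follows that $P_+(0)\asymp d$. For a heavy atom of level $l>L+\Delta$, use $\Gamma_l\ge1/\zeta$.

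(b) The levels $l\le L+\Delta$ contain at most $m2^{-L^\beta+O(\sqrt L)}$ atoms when $\mu=1/2$, and $m^{2\mu+o(1)}$ atoms otherwise.

For a larger level, put $i=J_l-j_l$. A near block satisfies $j-j_l\le4G\sqrt i$, so this level has at most $2^{1+j_l+4G\sqrt i}$ near atoms. If it has no heavy block, this number is $m^{o(1)}$. Otherwise (2.4) bounds it by a constant times
$$
\frac{A_l}{\zeta\kappa}2^{-i/2+(4G+1)\sqrt i}\le m\,2^{O(G^2)-c\Delta L^{\beta-1}} .
$$
The sum over the $O(L)$ levels is $o(\zeta m)$.

(c) If level $l$ contains a light block, then $w_{l,j_l}\le4\zeta\kappa$, and hence
$$
\nu_{l,j_l}\le4\zeta\kappa R_l. \tag{3.1}
$$
Light blocks have $j\ge j_l$. Remote blocks satisfy $w_{l,j}\le\zeta^2w_{l,j_l}$ and $\nu_{l,j}\le\zeta^4\nu_{l,j_l}$. Since $\Gamma_l\le\zeta^{-2}$ for $l\le L^*$, and each such level has $O(L)$ blocks, both claims follow.

(d) If every block at level $l$ is heavy, then $R_l\asymp A_l$ and $d/R_l\lesssim L2^{(l-l_1)/2}$. These levels contribute $O(L\zeta)$. At any other level, (3.1) and (2.4) give
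$$
2^{L-l}d/R_l\lesssim d^22^{-(1-2\mu)l+4\sqrt l}\le\zeta .
$$
When $\mu=1/2$, the last inequality uses $\beta>1/2$. $\square$

### 3.2. Concentration estimates

Call $x_i$ *isolated at level $l$* if the cube of volume $2^{-l}$ centered at $x_i$ contains no other sample point. Call it *regular* if it is isolated at level $l_1$. Let $b_i$ be the sum of $R_l$ over the levels $l_1\le l\le L^*$ at which $x_i$ is isolated.

An isolated point forms a $1\times1$ block of the positive semi-definite matrix $\mathbf Q_l$. Therefore
$$
\mathbf P_+\succeq\operatorname{diag}(b_i),\qquad b_i\le P_+(0), \tag{3.2}
$$
and $b_i=P_+(0)$ at regular points.

Define $P_0$ by $\hat P_0=\min\{\hat P,L^4\kappa\}$. Since $\hat P_+\lesssim\zeta\kappa$, we have $\mathbf P_+\preceq\mathbf P_0\preceq\mathbf P$. By (2.3),
$$
P_0(0)\le\sum_{l\le L}\sum_\xi\big(L^4\kappa R_lq_l(\xi)\big)^{1/2}+\sum_{L<l\le L^*}R_l\lesssim L^2d. \tag{3.3}
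$$

**Lemma 4.** *For a suitable constant $C$, the event $\mathcal D_m$ on which*
$$
\sum_{i\text{ not regular}}\kappa/b_i\le L^2\zeta,\qquad\|\mathbf P_0\|\le CL^4d \tag{3.4}
$$
*has probability tending to one. On this event, $\sum_i\kappa/b_i\lesssim1$ and $\min_ib_i\ge\kappa$.*

**Proof.** With probability at least $1-1/m$, all points are isolated at level $\lceil3L\rceil$. The probability that $x_i$ first becomes isolated at a given level $l>l_1$ is at most $m2^{1-l}$, and in that case $b_i\ge R_l$. Lemma 3(d) and Markov's inequality give the first bound.

The matrix $\mathbf P_0$ is the Gram matrix of the independent vectors $(\hat P_0(\xi)^{1/2}e^{2\pi\mathrm i\xi\cdot x_i})_\xi$. They have squared norm $P_0(0)$, and their second moment operator has norm at most $L^4\kappa$. By (2.3), discarding frequencies larger than a sufficiently high power of $m$ changes $\mathbf P_0$ by at most $m^{-2}$ in norm. Lemma 2 and (3.3) now give $\|\mathbf P_0\|\lesssim mL^4\kappa+L^3d$.

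The final assertions follow from (3.4) and $P_+(0)\asymp d$. $\square$

Note that $\mathcal D_m$ and the $b_i$ depend only on the differences of the sample points. The next proof adapts the spectral approximation argument for random Fourier features in [1].

**Proposition 3.** *There is a realization of $k$, with the properties in Proposition 2, for which the following holds with probability tending to one over $\mathbf x$. The event $\mathcal D_m$ occurs and, for every $\alpha\in\mathbb R^m$,*
$$
\|\mathbf P_+^{-1/2}\mathbf E\mathbf P_+^{-1/2}\|\lesssim L^2\sqrt\zeta,\qquad\|E*\alpha\|^2\lesssim L^2\zeta\kappa\langle\alpha,\mathbf P_+\alpha\rangle. \tag{3.5}
$$

**Proof.** Fix $\mathbf x\in\mathcal D_m$ and take probabilities over the kernel. At first we omit the levels above $L^*$ from $E$.

There are $m^{O(1)}$ atoms of level at most $L^*$. By the choice of $l_0$, the probability that a given atom shares its frequency, up to sign, with at least $t$ others is at most $1/t!$. Hence, except with probability $m^{-10}$, each pair $\pm\xi$ is used at most $L+1$ times.

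Let $U_\xi$ be $\mathbf P_+^{-1/2}$ times the $m\times2$ matrix with rows $(\cos2\pi\xi\cdot x_i,\sin2\pi\xi\cdot x_i)$. Multiply the kernel matrices of $\cos(2\pi\xi\cdot x)$ and $\sin(2\pi\xi\cdot x)$ by $\mathbf P_+^{-1/2}$ on both sides. The results are
$$
Z_\xi=U_\xi U_\xi^T,\qquad Y_\xi=U_\xi\begin{pmatrix}0&-1\\1&0\end{pmatrix}U_\xi^T .
$$
By (3.2), $\|U_\xi\|^2\le\sum1/b_i\lesssim1/\kappa$. Thus $Z_\xi^2$, $Y_\xi Y_\xi^T$ and $Y_\xi^TY_\xi$ are all bounded above by $C\kappa^{-1}Z_\xi$.

Lemma 3(a,c) gives $\sum_{\rm light}\omega_a^2\,\mathbb EZ_{\xi_a}\preceq CL\zeta\kappa I$. Two applications of Lemma 2 yield
$$
\Big\|\sum_{\rm light}\omega_a^2Z_{\xi_a}\Big\|\lesssim L\zeta\kappa,\qquad\Big\|\sum_{\rm light}w_a(\mathbb EZ_{\xi_a}-Z_{\xi_a})\Big\|\lesssim L\sqrt\zeta. \tag{3.6}
$$
Now condition on the frequencies and group the odd part of $E$ by $\pm\xi$. By the multiplicity bound and (3.6), Lemma 2 applies to the signs $\tau$ with $R\lesssim L\zeta$ and $v\lesssim L^2\zeta$. This proves the first inequality in (3.5).

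For the second, let $W_l$ be the total light weight at level $l$. Then
$$
|\hat E(\xi)|\le\sum_lW_lq_l(\xi)+2\omega(\xi).
$$
Cauchy–Schwarz and Lemma 3(c) give $2^{-l}W_l^2\lesssim L\zeta\kappa R_l$, so $(\sum_lW_lq_l)^2\lesssim L^2\zeta\kappa\hat P_+$. The multiplicity bound and (3.6) give
$$
\sum_\xi\omega(\xi)^2|\hat\alpha(\xi)|^2\lesssim L\sum_{\rm light}\omega_a^2|\hat\alpha(\xi_a)|^2\lesssim L^2\zeta\kappa\langle\alpha,\mathbf P_+\alpha\rangle .
$$
Parseval's identity proves the second inequality.

For each $\mathbf x\in\mathcal D_m$, the failure probability is $O(m^{-10})$. By Fubini's theorem, for almost every kernel the probabilities over $\mathbf x$ of failure within $\mathcal D_m$ are summable in $m$. Choose such a kernel that also satisfies Proposition 2. Its omitted levels have supremum norm $O(m^{-10})$. Since $\mathbf P_+\succeq\kappa I$ and $\kappa\ge m^{-2}$, they do not affect (3.5). $\square$

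This kernel is fixed until the end of Section 5.1. Let
$$
\Xi=\{\xi:\hat P(\xi)>L^4\kappa\}\cup\operatorname{supp}\hat H .
$$
By (3.3) and Lemma 3(b), $|\Xi|\lesssim m/L^2$. Apply Lemma 2 to the empirical Gram matrix of the characters in $\Xi$, as in the stability analysis of least squares [6]. With probability tending to one,
$$
\|g\|^2\le2\|g\|_m^2\quad\text{whenever }\operatorname{supp}\hat g\subset\Xi. \tag{3.7}
$$
Let $\mathcal G_m$ be the event on which (3.4), (3.5) and (3.7) hold.

### 3.3. Stability for every regularization parameter

Define
$$
\mathcal P(\alpha)=\kappa\langle\alpha,\mathbf P\alpha\rangle,\qquad\|\mathbf y\|_b^2=\kappa\sum_iy_i^2/b_i .
$$
By (3.2), $\|\mathbf y\|_m\lesssim\|\mathbf y\|_b$.

**Proposition 4.** *On $\mathcal G_m$, the matrix $\mathbf K$ is invertible, and every $\alpha\in\mathbb R^m$ satisfies*
$$
\|k*\alpha\|^2\lesssim\|\mathbf K\alpha\|_m^2+L^4\mathcal P(\alpha). \tag{3.8}
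$$
*For every $\lambda\ge0$ and $\mathbf y\in\mathbb R^m$, the minimizer $\alpha$ in (1.1) satisfies*
$$
\mathcal P(\alpha)\lesssim\|\mathbf y\|_b^2,\qquad\|T_\lambda\mathbf y\|^2\lesssim L^4\|\mathbf y\|_b^2. \tag{3.9}
$$

**Proof.** By the definition of $P_0$ and (3.4), both $\|P_0*\alpha\|^2$ and $\|P_0*\alpha\|_m^2$ are $O(L^4\mathcal P(\alpha))$. The Fourier coefficients of $P-P_0$ are supported in $\Xi$. Thus (3.7) implies
$$
\|P*\alpha+g\|^2\lesssim\|P*\alpha+g\|_m^2+L^4\mathcal P(\alpha)\quad\text{if }\operatorname{supp}\hat g\subset\Xi. \tag{3.10}
$$
By (3.4) and (3.5), $\|E*\alpha\|^2+\|\mathbf E\alpha\|_m^2\lesssim L^8\zeta\mathcal P(\alpha)$. Taking $g=H*\alpha$ proves (3.8), and the same bound for $\|(P+H)*\alpha\|^2$.

We now use the odd part of the kernel. Since repeated frequencies do not cancel, Lemma 3(a) gives
$$
|\operatorname{Im}\hat H(\xi)|^2\ge\frac\kappa{2\zeta}|\operatorname{Re}\hat H(\xi)| .
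$$
As $\hat P$ is real, it follows that
$$
\kappa|\langle\alpha,\mathbf H\alpha\rangle|\le2\zeta\|(P+H)*\alpha\|^2\lesssim\zeta\|\mathbf K\alpha\|_m^2+L^4\zeta\mathcal P(\alpha).
$$
Combining this with (3.5), we obtain
$$
\kappa\langle\alpha,\mathbf K\alpha\rangle\ge\tfrac12\mathcal P(\alpha)-\|\mathbf K\alpha\|_m^2. \tag{3.11}
$$
In particular, $\mathbf K$ is invertible. Replacing $k(x)$ by $k(-x)$ transposes the matrices and conjugates the Fourier coefficients. This preserves every bound used above, so (3.11) also holds for $\mathbf K^T$.

Let $\alpha$ solve (1.1), and put $t=\lambda m^2$ and $u=\mathbf y-\mathbf K\alpha$. Then $\mathbf K^Tu=t\alpha$. If $t>0$, applying (3.11) for $\mathbf K^T$ to $u$ gives
$$
\kappa\langle\alpha,u\rangle\ge-t\|\alpha\|_m^2 .
$$
If $t=0$, this holds because $u=0$. Moreover, $|\mathbf K\alpha|^2+t|\alpha|^2=\langle\mathbf K\alpha,\mathbf y\rangle\le|\mathbf y|^2$. Hence (3.11) and (3.2) yield
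$$
\tfrac12\mathcal P(\alpha)\le\kappa\langle\alpha,\mathbf y\rangle+t\|\alpha\|_m^2+\|\mathbf K\alpha\|_m^2\le\mathcal P(\alpha)^{1/2}\|\mathbf y\|_b+\|\mathbf y\|_m^2 .
$$
This proves the first bound in (3.9). The second follows from (3.8). $\square$

## 4. Estimates for the approximation error

We combine stability with a transitional function of the type used in [16].

**Proposition 5.** *The kernel chosen in Proposition 3 satisfies Theorem 3(ii).*

**Proof.** The operator $L_{\tilde K}$ is the Fourier multiplier $|\hat k|^2$. Put $\vartheta=m^{-\gamma/8}$ and write $f_\rho=f_1+f_2$, where $f_1$ contains the frequencies with $|\hat k|\ge\vartheta$. Then $\|f_2\|^2\lesssim\vartheta^{4r}$. Also $f_1=L_Kg$ for a real trigonometric polynomial $g$ with
$$
\|g\|_\infty\le\vartheta^{-2}\sum_\xi|\hat f_\rho(\xi)\hat k(\xi)|\lesssim\vartheta^{-2}.
$$
Let $\alpha^0=m^{-1}g|_{\mathbf x}$ and $f^0=k*\alpha^0$. Apply Hoeffding's inequality conditionally on each $x_i$, and Markov's inequality to the $L^2$ error. With probability tending to one,
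$$
\max_i|f^0(x_i)-f_1(x_i)|^2+\|f^0-f_1\|^2\lesssim\vartheta^{-4}L/m .
$$
A common translation of the sample preserves $\mathcal D_m$ and the $b_i$. Averaging over translations gives
$$
\mathbb E\big[\|f_2|_{\mathbf x}\|_b^2\,1_{\mathcal D_m}\big]=\|f_2\|^2\,\mathbb E\Big[1_{\mathcal D_m}\sum_i\kappa/b_i\Big]\lesssim\vartheta^{4r}.
$$
By Markov's inequality and (3.9), with probability tending to one,
$$
\|T_\lambda((f_\rho-f^0)|_{\mathbf x})\|^2+\|f_\rho-f^0\|^2\lesssim L^5(\vartheta^{4r}+\vartheta^{-4}/m). \tag{4.1}
$$

It remains to estimate $T_\lambda(f^0|_{\mathbf x})-f^0=k*u$, where $u=-t(\mathbf K^T\mathbf K+tI)^{-1}\alpha^0$ and $t=\lambda m^2$. We have $|u|\le|\alpha^0|$ and $|\mathbf Ku|^2\le t|\alpha^0|^2$. Since $|\alpha^0|^2\lesssim\vartheta^{-4}/m$ and $\|\mathbf P\|\lesssim m$, inequality (3.8) gives
$$
\|k*u\|^2\lesssim\vartheta^{-4}(\lambda+L^4/m).
$$
Together with (4.1), this proves the claim. $\square$

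## 5. Estimates for the sample error

### 5.1. An upper bound for the constructed kernel

**Proposition 6.** *We have $\mathbb E[V(\mathbf x)1_{\mathcal G_m}]\lesssim GL^{\beta-1}$.*

**Proof.** *Step 1: comparison with the positive part.* Work on $\mathcal G_m$, and let $T_P\mathbf y=P*(\mathbf P^{-1}\mathbf y)$. By (3.10) and $\|\mathbf P_+\|\lesssim L^4d$,
$$
\|T_P\mathbf y\|^2\lesssim L^4\kappa\langle\mathbf y,\mathbf P_+^{-1}\mathbf y\rangle\le L^4\|\mathbf y\|_b^2. \tag{5.1}
$$
With $\alpha=\mathbf K^{-1}\mathbf y$, we have $T_0=T_P+T'+T''$, where
$$
T'\mathbf y=E*\alpha-T_P\mathbf E\alpha,\qquad T''\mathbf y=H*\alpha-T_P\mathbf H\alpha .
$$
By (3.5), (3.9) and (5.1), $\|T'\mathbf y\|^2\lesssim L^8\zeta\|\mathbf y\|_b^2$. Hence $\|T'\|_{\rm HS}^2\lesssim L^8\zeta$.

By subtraction, $\|T''\mathbf y\|^2\lesssim L^4\|\mathbf y\|_b^2$. Since $T''\mathbf y$ is a linear function of $H*\alpha$, the rank of $T''$ is at most $2\zeta m$. On vectors supported on regular points, $\|\mathbf y\|_b^2\lesssim|\mathbf y|^2/m$. These coordinates therefore contribute $O(L^4\zeta)$ to $\|T''\|_{\rm HS}^2$. By (3.4), the other coordinates contribute $O(L^6\zeta)$ to both $\|T''\|_{\rm HS}^2$ and $\|T_P\|_{\rm HS}^2$. If $\ell_i^P$ are the Lagrange functions of $P$, we conclude that
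$$
V(\mathbf x)\lesssim\sum_{i\text{ regular}}\|\ell_i^P\|^2+L^8\zeta. \tag{5.2}
$$

*Step 2: a variational bound.* For $x\in X$ and $u\in\mathbb R^m$, let
$$
\Phi_l(u)=1-2\sum_iu_iQ_l(x-x_i)+\langle u,\mathbf Q_lu\rangle\ge0,\qquad\Phi(x)=\inf_u\sum_{l\le L^*}R_l\Phi_l(u).
$$
On $\mathcal G_m$ the minimizer is $u_i=\ell_i^P(x)$. Put $d_1=P_+(0)$. Let $\Omega$ be the set of $x$ whose cube of volume $2^{-l_1}$ contains no sample point. Its complement has measure at most $\zeta$.

If $x\in\Omega$, then $x$ and all regular points are isolated in the enlarged sample at every level $l\ge l_1$. Thus, for every $u$,
$$
\sum_lR_l\Phi_l(u)\ge d_1\Big(1+\sum_{\rm regular}u_i^2\Big).
$$
For arbitrary $x$, the triangle inequality in the seminorm defined by $P_+$ gives
$$
d_1\sum_{\rm regular}u_i^2\le\langle u,\mathbf P_+u\rangle\le2\sum_lR_l\Phi_l(u)+2d_1 .
$$
Consequently, on $\mathcal G_m$,
$$
d_1\sum_{\rm regular}\ell_i^P(x)^2\le2(\Phi(x)-d_1)+4d_11_{\{x\notin\Omega\}}. \tag{5.3}
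$$
The right side is nonnegative for every sample.

*Step 3: trial weights.* Fix $x$ and put $l_2=\lfloor L-G\rfloor$. Let $N$ count the sample points in the cube of volume $2^{-l_2}$ centered at $x$. The event $N=0$ has probability at most $e^{-1/\zeta}$, and always $\Phi(x)\le P(0)\lesssim1$.

If $N\ge1$, give each of these points the weight $1/N$ and all others the weight zero. Then $\Phi_l\le2$ for all $l$, and $\Phi_l\lesssim2^{-2(l_2-l)/n}$ for $l\le l_2$. For $l\ge l_1$,
$$
\mathbb E[\Phi_l1_{\{N\ge1\}}]\le1+\mathbb E[N^{-1}1_{\{N\ge1\}}]+2^{l_2-l}\le1+3\zeta .
$$
Summing with the weights $R_l\lesssim A_l$ gives
$$
\mathbb E\Phi(x)\le d_1+O(G2^{-L^\beta}).
$$
Since $d_1\asymp L^{1-\beta}2^{-L^\beta}$, integration of (5.3) and substitution in (5.2) complete the proof. $\square$

### 5.2. A lower bound for arbitrary convolution kernels

Now let $k$ and $(v_j)$ be as in Theorem 4. For a finite sample $S$ with invertible kernel matrix, let $\ell_i^S$ be its Lagrange functions, and define the Schur complement
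$$
K_S(x,t)=K(x,t)-\sum_{i\in S}\ell_i^S(x)K(x_i,t).
$$
Set $K_S=0$ if the matrix is singular. With $N=\lfloor s\rfloor+1$, put
$$
W_S(h)=\sum_{i=0}^N(-1)^i\binom NiK_S(0,ih).
$$
For a random sample $S$ of size $2^j$, let $D_j$ be a median of $K_S(0,0)$ and let $\Psi_j(h)$ be a median of $W_S(h)$. We use medians because these variables need not be integrable.

**Proposition 7.** *There are $c_0$ and $C_1$, depending only on $n$ and $s$, such that under the hypotheses of Theorem 4 the following hold for all large $j$.*

(a) *$D_j\ne0$ and $|D_{j+1}-D_j|\le C_1v_j|D_j|$.*

(b) *$|\Psi_{j+1}(h)-\Psi_j(h)|\le C_1v_j|D_j|$ for every $h$.*

(c) *Some $h\in[0,2^{-j/n}]^n$ satisfies $|\Psi_j(h)|\ge|D_j|/4$.*

(d) *$|\Psi_j(h)|\le C_k2^{j/2}|h|^s$ for every $h$, where $C_k$ depends on the kernel. If $K$ is symmetric and positive semi-definite and $s<1$, then also $|\Psi_j(h)|^2\le C_k|D_j||h|^s$.*

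**Proof.** Let $S,S'$ be independent samples of size $2^j$. When the relevant matrices are invertible,
$$
K_S(\cdot,t)=K_S(t,t)\,\ell_t^{S\cup t},\qquad K_S(t,t)\ne0, \tag{5.4}
$$
$$
K_{S\cup S'}(x,t)=K_S(x,t)-\sum_{i\in S'}\ell_i^{S\cup S'}(x)K_S(x_i,t). \tag{5.5}
$$
Indeed, $K_S(\cdot,t)$ vanishes on $S$ and belongs to the hypothesis space of $S\cup t$, while $K_S(t,t)$ is a quotient of determinants. This gives (5.4). Subtracting from $K_S(\cdot,t)$ its interpolant on $S\cup S'$ gives (5.5).

A uniform random translation turns $S\cup t$ into an independent uniform sample of size $2^j+1$, without changing the norms of its Lagrange functions. Translation invariance and exchangeability therefore give
$$
\mathbb E\big[\|\ell_t^{S\cup t}\|^21_{\{V(S\cup t)\le v_j\}}\big]\le2^{-j}v_j,\qquad 
\mathbb E\Big[\sum_i\ell_i^S(0)^21_{\{V(S)\le v_j\}}\Big]\le v_j. \tag{5.6}
$$
The events here have probability tending to one, uniformly in $t$.

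Put $\eta=1/(100(N+1))$ and $\delta=3v_j/\eta$. Insert (5.4) into (5.5) and apply Cauchy–Schwarz. By (5.6) and Markov's inequality, each of the sums
$$
\sum_{i\in S'}\ell_i^{S\cup S'}(0)^2,\qquad\sum_{i\in S'}\ell_t^{S\cup t}(x_i)^2
$$
is at most $\delta$, except with probability $\eta/3+o(1)$. Thus, for large $j$ and every $t$,
$$
\mathbb P\big\{|K_{S\cup S'}(0,t)-K_S(0,t)|>\delta|K_S(t,t)|\big\}\le\eta. \tag{5.7}
$$
The same holds with $S$ and $S'$ exchanged.

We also need an elementary fact. If $U,U'$ are independent copies with median $D$, then for every nonnegative measurable function $\varphi$,
$$
\mathbb P\{|U-D|>\varphi(U)\}\le2\,\mathbb P\{|U-U'|>\varphi(U)\}. \tag{5.8}
$$
This holds because, given $U$, we have $|U-U'|\ge|U-D|$ with probability at least $1/2$.

(a) Choose $c_0$ so that $\delta\le1/12$. Let $U=K_S(0,0)$ and $U'=K_{S'}(0,0)$. Comparing both with $K_{S\cup S'}(0,0)$ in (5.7) shows that $|U-U'|\le3\delta|U|$, except with probability $2\eta$. By (5.8),
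$$
|U-D_j|\le3\delta|U|\le|U|/4\quad\text{with probability at least }1-4\eta. \tag{5.9}
$$
Since $U\ne0$ with probability tending to one, $D_j\ne0$. On the event (5.9), $U/D_j\in[1/2,2]$. Hence $|K_{S\cup S'}(0,0)-D_j|\le8\delta|D_j|$ with probability greater than $1/2$. Its median $D_{j+1}$ satisfies the same inequality.

(b) The variable $K_S(t,t)$ has the same distribution as $U$. Put $\delta'=2^{N+1}\delta|D_j|$. By (5.7) and (5.9),
$$
\mathbb P\{|W_{S\cup S'}(h)-W_S(h)|>\delta'\}\le5\eta(N+1)=1/20 .
$$
Exchanging $S$ and $S'$ and using (5.8), we get $\mathbb P\{|W_S(h)-\Psi_j(h)|>2\delta'\}\le1/5$. Thus $|W_{S\cup S'}(h)-\Psi_j(h)|\le3\delta'$ with probability at least $3/4$, which proves (b).

(c) Draw $h$ independently and uniformly from $[0,2^{-j/n}]^n$. For $1\le i\le N$, the variable $K_S(0,ih)$ has the distribution of $K_S(-ih,0)$. For large $j$, the point $-ih$ has density at most $2^j$ on $X$. Equations (5.4), (5.6) and (5.9) imply
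$$
\mathbb P\big\{|K_S(0,ih)|>2|D_j|\sqrt{v_j/\eta}\big\}\le6\eta .
$$
Decrease $c_0$ so that $2^{N+1}\sqrt{c_0/\eta}\le1/4$. Then $W_S(h)/D_j\ge1/4$ with probability at least $1-6\eta(N+1)>1/2$. For some fixed $h$, this also holds with probability greater than $1/2$ over $S$. This proves (c).

(d) Differences of order $N$ of a $C^s$ function are $O(|h|^s)$. Hence
$$
|W_S(h)|\lesssim|h|^s\Big(1+2^{j/2}\Big(\sum_i\ell_i^S(0)^2\Big)^{1/2}\Big).
$$
By (5.6), the inner sum is at most $1$ with probability greater than $1/2$. This gives the first claim.

If $K$ is positive semi-definite, so are $K_S$ and $K-K_S$. For $s<1$ we have $N=1$, and Cauchy–Schwarz gives
$$
W_S(h)^2\le2K_S(0,0)\,(k(0)-k(h)).
$$
The second claim follows from (5.9). $\square$

## 6. Estimates for the total errors

### 6.1. Proving the general bounds

**Proof of Theorem 3.** Take the kernel of Proposition 3. Part (i) is Proposition 6, and part (ii) is Proposition 5. $\square$

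**Proof of Theorem 4.** Put $C_0=4C_1$ and decrease $c_0$ so that $C_0c_0\le1/2$. Since $1-u\ge4^{-u}$ on $[0,1/2]$, Proposition 7(a) gives
$$
|D_j|\gtrsim4^{-C_0\sum_{i<j}v_i}. \tag{6.1}
$$
Let $J\ge j$, and choose $h$ by Proposition 7(c) at index $J$. Summing the increments in (b) and applying (d) at index $j$, we obtain
$$
|D_J|\le C_k'2^{j/2-sJ/n}+C_0\sum_{i=j}^{J-1}v_i|D_i| .
$$
If $C_0\sum_{i=j}^{J-1}v_i\le1/8$, then by (a) the numbers $|D_j|,\dots,|D_J|$ are within a factor $2$ of one another. The last term is then at most $|D_J|/4$, so $|D_j|\lesssim2^{j/2-sJ/n}$. Comparison with (6.1) proves (2.7).

In the positive semi-definite case, (c) and (d) give $|D_j|\lesssim2^{-sj/n}$. Comparison with (6.1) proves the last assertion. $\square$

### 6.2. Deriving the learning rates

**Proof of Theorem 1.** Apply Theorem 3 with $\beta=1-\theta(s)+\epsilon/2$, which is admissible in both cases. We may assume $\gamma\le1$. On events of probability tending to one, $\mathbf K$ is invertible and the approximation error decays polynomially. Moreover,
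$$
\mathbb E[V(\mathbf x)1_{\mathcal G_m}]=o\big((\log m)^{\epsilon-\theta(s)}\big).
$$
Now (2.1) and Markov's inequality give (1.2).

The function $k$ is not even, since $\operatorname{Im}\hat k(\xi_a)\ne0$. Finally, (2.6) shows that $H^t(X)$ is contained in the range of $L_{\tilde K}^r$ for $r=t/(2n+2)$. $\square$

**Proof of Theorem 2.** Suppose that (1.3) fails. By (2.2), with probability tending to one,
$$
V(\mathbf x)\le a(\log_2m)^{-\theta(s)},\qquad a=4c .
$$
For small $c$, Theorem 4 therefore applies with $v_j=aj^{-\theta(s)}$. There are three cases.

If $s>n/2$, take $J=j$. Letting $j\to\infty$ in (2.7) gives $s/n-1/2\le2C_0a$, which is false for small $a$.

If $s=n/2$, take $J=j+\lceil\sqrt j\rceil$. Then $\sum_{i=j}^{J-1}v_i\le2a$. For small $a$, (2.7) gives $\sqrt j/2\le4C_0a\sqrt j+C$, which fails as $j\to\infty$.

If $s<n/2$, take $J=\lceil nj/s\rceil$. Then $\sum_{i=j}^{J-1}v_i\le an/s$. For small $a$, (2.7) gives $j/2=O(\log j)$, again a contradiction.

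For a positive semi-definite kernel, we may assume $s<1$. Failure of (1.3) with exponent $0$ allows $v_j=a$. The last assertion of Theorem 4 then gives $s/n\le2C_0a$, which is false for small $a$. In every case the required bound on $a$ depends only on $n$ and $s$. $\square$

**Table 1.** Principal notation.

| Notation | Meaning | Section |
|---|---|---|
| $\theta(s)$ | Optimal logarithmic exponent | 1 |
| $T_\lambda$ | Map from outputs to the estimator | 2.1 |
| $\mathcal A$, $V$ | Approximation error and normalized sample error | 2.1 |
| $Q_l$, $w_a$, $\xi_a$ | Bumps, weights and random frequencies | 2.2 |
| $L$, $G$, $\zeta$, $d$, $\kappa$ | Scales determined by $m$ | 3.1 |
| $P$, $H$, $E$ | Positive, low-rank and small parts of $k$ | 3.1 |
| $b_i$ | Diagonal lower bound for $\mathbf P_+$ | 3.2 |
| $D_j$, $\Psi_j$ | Medians of Schur complements and their differences | 5.2 |
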